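# The exact detectable level of $L_0$-regularized relative error estimation under power-law errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how strong a signal must be for the $L_0$-regularized least product relative error (LPRE) estimator to recover a sparse multiplicative model. With $q$ active predictors among $p$ independent Gaussian ones, the sharp level is $(\sqrt{2\log p}+\sqrt{2\log q})/\sqrt N$, for an explicit effective sample size $N$. If the relative errors have finite variance, $N$ is proportional to the sample size $n$. Under heavier tails, $N$ can grow with the number of fitted coefficients. For a tail index $\alpha<1$ it equals $\alpha^2q/\{2(1-\alpha)\}$ and does not involve $n$. In this case the oracle estimator is inconsistent, with limiting squared error $2(1-\alpha)/\alpha^2$. Forcing pure noise predictors into the fit restores consistency and lowers the detectable level by an unbounded factor. We also find the sharp level at which the variable sorted active set algorithm can stop at the true model.

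**KEYWORDS** Multiplicative models; $L_0$ penalty; least product relative error; support recovery; regular variation

## 1. Introduction

Incomes, firm sizes, insurance losses and waiting times are positive, and their distributions often have power-law tails. A standard description of such responses is the multiplicative model

$$y_i=\exp(X_i^\top\beta^*)\,\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\varepsilon_i>0$ and $\beta^*$ has $q$ non-zero entries among $p$. The LPRE criterion of K. Chen et al. (2016) multiplies the error relative to the response by the error relative to the fit. Up to an affine change, it equals

$$L(\beta)=\sum_{i=1}^n\cosh(\log y_i-X_i^\top\beta).\tag{2}$$

Several authors have used this loss for variable selection. Hao et al. (2016) proved an oracle property for the adaptive LASSO, and Y. Chen et al. (2024) treated non-convex penalties in high dimensions. Ming et al. (2025) introduced the $L_0$-LPRE estimator and the variable sorted active set (VSAS) algorithm. Under a restricted curvature condition, and with $\varepsilon_i^{-1}-\varepsilon_i$ sub-Gaussian, they gave a sufficient signal level proportional to $\sqrt{\log p/n}$. For linear models, exact constants for support recovery appear in Genovese et al. (2012), Ndaoud and Tsybakov (2020) and Roy et al. (2022). We know of no exact constant, or necessary condition, for LPRE.

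A separate literature computes the risk of convex M-estimators when the dimension is proportional to $n$ (El Karoui et al., 2013; Donoho & Montanari, 2016; Thrampoulidis et al., 2018). It shows that fitting many coefficients replaces the loss by its Moreau envelope, an idea that we use throughout. Agiropoulos (2026) considered infinite-variance noise in that regime, excluding infinite means and support recovery. Kobak et al. (2020) and Liao et al. (2023) showed that noise predictors act as a ridge penalty in interpolating least squares. The effect found here is different, since it occurs with $o(n)$ fitted coefficients and involves no shrinkage.

Relative errors enter (2) linearly, so a power-law tail of $\varepsilon_i$ passes directly into the score. We therefore ask what the detectable level of $L_0$-LPRE is for such data, and whether the oracle estimator is still worth imitating. Our contributions are as follows.

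(i) We find the detectable level with its exact constant. The result covers every error law for which $\varepsilon+\varepsilon^{-1}$ has finite mean, as well as power laws with infinite mean.

(ii) We show that for a tail index below one, the model size takes the place of the sample size. As a result, $L_0$-LPRE with added noise predictors is consistent while the usual oracle estimator is not.

(iii) We find the exact level at which the true model is a fixed point of VSAS, and give a condition under which the high-dimensional BIC (HBIC) overfits at every signal strength.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

Write $[p]=\{1,\dots,p\}$, and let $A^*\subset[p]$ be the active set, with $|A^*|=q\ge1$. We allow a further set $A_0$ of $m\ge0$ predictors that are always fitted. They may be control variables, or noise columns simulated by the analyst. Put $A=A^*\cup A_0$ and $k=q+m$, and let $\mathbb X$ be the $n\times(p+m)$ design matrix. The $L_0$-LPRE estimator and the oracle estimator are

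$$\hat\beta\in\arg\min\{L(\beta):\|\beta_{[p]}\|_0\le q\},\qquad \hat\beta^o=\arg\min\{L(\beta):\operatorname{supp}\beta\subset A\}.\tag{3}$$

For $m=0$, the first problem is the one that VSAS targets when its sparsity parameter is $T=q$. Given an active set, VSAS minimizes $L$ on it. It then takes as the next active set the $T$ indices with the largest scores

$$(\partial_j^2L)^{1/2}\,\big|\beta_j-\tau\,\partial_jL/\partial_j^2L\big|,\tag{4}$$

where $\tau\in(0,1]$ is a fixed step size. It stops when the set repeats. We call such a set a fixed point.

**Remark 2.1.** A global minimizer of $L(\beta)+\lambda_0\|\beta_{[p]}\|_0$ that selects $A^*$ also solves the first problem in (3). Our failure result therefore applies to all penalty levels $\lambda_0$ at once.

## 3. Theoretical properties

Let $W_i=(\varepsilon_i+\varepsilon_i^{-1})/2$ and $\bar F(x)=P(W_1>x)$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We assume the following conditions throughout.

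**(C1)** The entries of $\mathbb X$ are independent $N(0,1)$. The errors are independent of $\mathbb X$ and i.i.d. from a fixed law with $P(\varepsilon_1=1)<1$.

**(C2)** One of the following holds:

- (a) $\mu=EW_1<\infty$;
- (b) $\bar F(x)\sim c_0/x$ with $c_0>0$, and $\log\log p=o(\log(n/k))$;
- (c) $\bar F$ is regularly varying with index $-\alpha$, where $0<\alpha<1$.

**(C3)** $p\to\infty$, $p\ge2q$, $\log^3(np)=o(k)$ and $k+q\log p=o(n)$.

**Remark 3.1.** We do not need $E\varepsilon_1=E\varepsilon_1^{-1}$, because the predictors are symmetric and there is no intercept. Condition (C3) allows a bounded $q$ if $m$ is large.

For $\lambda>0$, let $\psi(z)$ be the solution of $\lambda\psi=\sinh(z-\psi)$. Take $\lambda=\mu n/k$ in case (a) and $\lambda=c_0(n/k)\log(n/k)$ in case (b). The *effective sample size* is

$$N=\frac{k^2}{\sum_i\psi(\log\varepsilon_i)^2}\ \text{ in cases (a), (b)},\qquad N=\frac{\alpha^2k}{2(1-\alpha)}\ \text{ in case (c)}.\tag{5}$$

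Set $a=1$ in cases (a), (b), and $a=\alpha$ in case (c).

**Lemma 3.1.** *The following hold in probability.*

*(i) If $EW_1^2<\infty$, then $N/n\to\mu^2/(EW_1^2-1)$. Otherwise $N/n\to0$.*

*(ii) If $\bar F(x)\sim c_0x^{-\alpha}$ with $1<\alpha<2$, and $k/n^{1-1/\alpha}\to\infty$, then*
$$N\sim\frac{\mu^\alpha\alpha^{2-\alpha}}{2c_0\Gamma(2-\alpha)}\,n^{\alpha-1}k^{2-\alpha}.$$

*(iii) In case (b), $N\sim\frac12k\log(n/k)$.*

**Theorem 3.2.** *There is a vector $Z\sim N(0,I_k)$, independent of the errors, such that*
$$\hat\beta^o_A-\beta^*_A=(1+o_P(1))\,Z/\sqrt N,$$
*where the factor $1+o_P(1)$ is a scalar. In case (c), $\|\hat\beta^o-\beta^*\|_2^2\to2(1-\alpha)/\alpha^2$ in probability.*

For $x>0$, define
$$b_n(x)=\frac{x\sqrt{2\log p}+\sqrt{2\log q}}{\sqrt N}.$$
When $N$ is random, a hypothesis involving it is meant to hold w.h.p.

**Theorem 3.3.** *Fix $\eta\in(0,1)$.*

*(i) If $\min_{j\in A^*}|\beta_j^*|\ge(1+\eta)b_n(1)$, then w.h.p. $\hat\beta=\hat\beta^o$ and the selected set is $A^*$.*

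*(ii) If $\max_{j\in A^*}|\beta_j^*|\le(1-\eta)b_n(1)$, then w.h.p. $\hat\beta$ selects an inactive predictor. The same holds if $\min_{j\in A^*}|\beta_j^*|\le(1-\eta)\sqrt{2\log p/N}$.*

**Remark 3.2.** In case (c) with $m=0$, the detectable level is

$$\frac{2\sqrt{1-\alpha}}{\alpha}\cdot\frac{\sqrt{\log p}+\sqrt{\log q}}{\sqrt q}.\tag{6}$$

Within (C3), more observations do not lower it, but more active predictors do. Adding $m\gg q$ noise columns multiplies it by $\sqrt{q/k}\to0$. Above the new level, the squared error of $\hat\beta_{[p]}$ is $O_P(q/k)\to0$, whereas LPRE fitted on $A^*$ alone is inconsistent.

The intuition is that $k$ free coefficients can pull down about $k$ extreme residuals to a common height. Those observations then dominate the loss, so the estimator averages over about $k$ of them.

**Theorem 3.4.** *Let $m=0$ and $T=q$, and fix $\eta\in(0,1)$.*

*(i) W.h.p., $A^*$ is a fixed point of VSAS if $\min_{j\in A^*}|\beta_j^*|\ge(1+\eta)b_n(\tau a)$, and is not a fixed point if $\max_{j\in A^*}|\beta_j^*|\le(1-\eta)b_n(\tau a)$.*

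*(ii) Let $\mathrm{HBIC}(\beta)=\log L(\beta)+C_n\|\beta\|_0\log p/n$. If $C_nN/n\to0$ in probability, then w.h.p. some model with one additional inactive predictor has smaller HBIC than $\hat\beta^o$, whatever the signal strength.*

## 4. Examples

The values below are computed from the formulas of Section 3.

**Example 4.1.** Consider three error laws used by Ming et al. (2025). Standard log-normal errors give $N/n\to1/\sinh1\approx0.85$. If $\log\varepsilon_i$ is uniform on $(-2,2)$, then $N/n\to1.13$ approximately, against $1/\operatorname{Var}(\log\varepsilon_i)=0.75$ for least squares on the log scale. Gamma$(2,1)$ errors satisfy (a) but have $E\varepsilon_i^{-2}=\infty$. For them, no constant multiple of $\sqrt{\log p/n}$ is detectable by $L_0$-LPRE.

**Example 4.2.** Let the errors be Pareto with index $1/2$, and take $p=n$ and $q\sim\sqrt n$. Then $N=k/4$.

| Noise columns | Detectable level | Squared error on $A^*$ above that level |
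|---|---|---|
| $m=0$ | $2(1+\sqrt2)\,n^{-1/4}\sqrt{\log n}$ | $4$ |
| $m\sim n/\log n$ | $2(1+\sqrt2)\,n^{-1/2}\log n$ | $4n^{-1/2}\log n$ |

Here $\log\varepsilon_i$ is exponentially distributed. The slow rate in the first row thus comes from the criterion and is not intrinsic to the model.

## 5. Conclusion

One effective sample size governs the error of the oracle estimator, the detectable level of $L_0$-LPRE, and whether VSAS can stop at the true model. Under heavy tails it can grow with the number of fitted coefficients, so the oracle property may be a weak guarantee. Our results are limited to independent Gaussian predictors, known $q$, and at least polylogarithmic $k$. We do not prove that VSAS reaches the true model from a given starting point.

## Appendix

Throughout, $c$ and $C$ are positive constants, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the componentwise product. Scalar functions act on vectors componentwise. The vectors $g$ and $h$ are standard Gaussian, independent of each other and of everything else.

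Let $z_i=|\log\varepsilon_i|$. Changing the signs of rows preserves (C1), so we may write
$$L(\beta^*+\delta)=\sum_i\cosh(z_i-X_i^\top\delta).$$

Define $M(z)=M_\lambda(z)=\min_x\{\cosh(z-x)+\lambda x^2/2\}$. The minimum is attained at $\psi(z)$. With $\zeta(z)=\cosh(z-\psi(z))$,
$$M'=\lambda\psi,\qquad\psi'=\zeta/(\lambda+\zeta),\qquad\lambda^2\psi^2=\zeta^2-1.$$
Hence $M$, $\psi'$ and $\zeta$ are even, increase with $|z|$, and have 1-Lipschitz logarithms.

Put $x=\cosh(z)/\lambda$. The equation for $\psi$ gives $|\psi|e^{|\psi|}\le x$, so $|\psi|\le\log(1+x)$. For $\lambda\ge1$ it follows that

$$\frac x{(1+x)^2}\le\psi'\le\frac\zeta\lambda\le\frac M\lambda\le\min\{x,(1+\log(1+x))^2\}.\tag{A1}$$

### A.1 Proof of Lemma 3.1

**Lemma A.1.** *Let $\bar F$ be regularly varying with index $-\alpha$, and let $\lambda\to\infty$ and $n\bar F(\lambda)\to\infty$. Then, in probability and uniformly for bounded $t$,*
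$$\frac{\sum_if(z_i-tg_i)}{n\bar F(\lambda)}\to e^{\alpha^2t^2/2}I_f.$$
*For $0<\alpha<2$ this holds with $f=\psi^2$ and $I_f=2\Gamma(2-\alpha)\alpha^{\alpha-2}$. For $0<\alpha<1$ it also holds with $I_{\psi'}=\Gamma(1-\alpha)\alpha^\alpha$ and $I_{M/\lambda}=\Gamma(1-\alpha)\alpha^{\alpha-2}$.*

*Proof.* Since $\lambda^{-2}=o(\bar F(\lambda))$, we may replace $\psi^2$ by $\zeta^2/\lambda^2$. Each $f$ then has a 2-Lipschitz logarithm.

The law of $z_1-\log2\lambda$, divided by $\bar F(\lambda)$, converges vaguely to $\alpha e^{-\alpha x}dx$. At $z=\log2\lambda+x$, the three functions converge locally uniformly to
$$f_\infty(w)=w^2,\qquad w/(1+w),\qquad w+w^2/2,$$
where $w+\log w=x$. By (A1), Karamata's theorem and Potter's bounds (Bingham et al., 1987, Section 1.5), the range $|x|>K$ contributes negligibly as $K\to\infty$. The same bounds give $Ef(z_1)^2=O(\bar F(\lambda))$.

Integration by parts turns the limiting integral into
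$$\int_0^\infty f_\infty'(w)\,w^{-\alpha}e^{-\alpha w}\,dw,$$
which gives the first and third constants. For the second, $dw=w(1+w)^{-1}dx$ gives $\alpha\int_0^\infty w^{-\alpha}e^{-\alpha w}dw$ directly.

A shift by $-tg_1$ multiplies the limit by $e^{-\alpha tg_1}$, and the bound $f(z-tg_1)\le f(z)e^{2|tg_1|}$ permits averaging over $g_1$. Chebyshev's inequality gives convergence for fixed $t$. The log-Lipschitz bound gives equicontinuity in $t$. ∎

*Proof of Lemma 3.1.* Parts (ii) and (iii) follow from Lemma A.1 with $f=\psi^2$ and $t=0$. In case (a),
$$n/N=\mu^{-2}n^{-1}\sum_i\{\lambda\psi(z_i)\}^2,$$
and $\lambda\psi(z_i)$ increases to $\sinh z_i$ as $\lambda\to\infty$. The law of large numbers and monotone convergence give (i) in this case. In cases (b) and (c), $N=o_P(n)$ follows from (iii) and (5). ∎

### A.2 Proof of Theorem 3.2

In case (c), choose $\lambda$ so that $n\bar F(\lambda)\Gamma(1-\alpha)\alpha^\alpha e^{1-\alpha}\sim k$. In all cases, put
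$$H=\lambda k,\qquad\rho^2=k/N,\qquad\gamma=1-a,$$
$$\phi(s)=e^{\gamma(s^2-1)},\qquad R(s)=\int_1^sx\{\phi(x)-1\}\,dx\ge0.$$

**Lemma A.2.** *There is a function $\Psi=(1+o_P(1))H/a$ of the errors such that, uniformly for bounded $s\ge0$ and $t=s\rho$,*
$$\sum_i\psi'(z_i-tg_i)=k\{\phi(s)+o_P(1)\},\qquad\|\psi(z-tg)\|^2=k\rho^2\{\phi(s)+o_P(1)\},$$
$$\sum_iM(z_i-tg_i)-Ht^2/2=\Psi+H\rho^2\{R(s)+o_P(1)\}.$$
*In cases (a) and (b), moreover, $\rho=o_P(1)$. In those cases there is also $K_n$ with $K_n(k+q\log p)=o(H)$ such that $\bar W_i=\min(W_i,K_n)$ satisfies $\sum_i\bar W_i=(1+o_P(1))H$.*

*Proof.* In case (c), $\alpha^2\rho^2/2=\gamma$. Lemma A.1 gives the first two relations, and also

$$\sum_iM_{y\lambda}(z_i-tg_i)=\alpha^{-2}H\{y^\gamma\phi(s)+o_P(1)\}.\tag{A2}$$

By monotonicity in $y$, (A2) is uniform for $y$ in compact subsets of $(0,\infty)$. Taking $y=1$ and $\Psi=H/\alpha$ gives the third relation.

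Now let $d=k+q\log p$. Take $K_n=\sqrt{n/d}$ in case (a), and $K_n=n/d$ in case (b), where $\log K_n\sim\log\lambda\sim\log(n/k)$. In both cases $nE\bar W_1\sim H$ and $\operatorname{Var}(\sum_i\bar W_i)=O(K_nH)=o(H^2)$. By (A1), $nEM(z_1)\le(1+o(1))H$ and
$$(1+K_n/\lambda)^{-2}\bar W_i\le\lambda\psi'(z_i)\le M(z_i)-\lambda\psi(z_i)^2/2.$$
Since $K_n=o(\lambda)$, Markov's inequality shows that $\lambda\sum_i\psi'(z_i)$ and $\Psi:=\sum_iM(z_i)$ both equal $(1+o_P(1))H$. It also shows that $\rho^2=\|\psi(z)\|^2/k=o_P(1)$.

Condition on the errors. A shift by $tg_i$ changes $\psi'(z_i)$ and $\zeta(z_i)^2$ by a relative amount of at most $e^{C\rho|g_i|}-1$, whose moments tend to zero. Also $n/\lambda^2=O_P(k\rho^2)$, because a positive fraction of the $z_i$ are bounded away from zero. The first two relations follow.

For the third, expand $M$ to second order. The linear term is $O_P(\lambda\sqrt k\rho^2)=o_P(H\rho^2)$. The quadratic term is $(1+o_P(1))Ht^2/2$, since $\sum_i\psi'(z_i)g_i^2=(1+o_P(1))k$. ∎

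Call a pair $(\theta,f)$ *admissible* if $\big\|f-\|\theta\|g\big\|\le h^\top\theta$.

**Lemma A.3** (Gordon, 1988; Thrampoulidis et al., 2015). *Let $G$ be an $n\times d$ standard Gaussian matrix and let $\mathcal C\subset\mathbb R^d\times\mathbb R^n$ be compact.*

*(i) $P(G\theta=f\text{ for some }(\theta,f)\in\mathcal C)\le2P(\mathcal C\text{ contains an admissible pair})$.*

*(ii) If $\mathcal C$ is convex, then $P(G\theta\ne f\text{ for all }(\theta,f)\in\mathcal C)\le2P(\mathcal C\text{ contains no admissible pair})$.*

*Proof.* For compact domains and continuous $\varphi$, the Gaussian min-max theorem compares
$$\Phi=\min_\theta\max_y\{y^\top G\theta+\varphi(\theta,y)\},\qquad\Phi'=\min_\theta\max_y\{\|\theta\|g^\top y-\|y\|h^\top\theta+\varphi(\theta,y)\}.$$
It states that $P(\Phi<x)\le2P(\Phi'\le x)$. For convex domains and convex-concave $\varphi$, it also gives $P(\Phi>x)\le2P(\Phi'\ge x)$. Apply it with minimizing variable $(\theta,\epsilon f)$, with $\|y\|\le1$ and $\varphi=-y^\top f$. Let $\epsilon\downarrow0$ and then $x\downarrow0$. ∎

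Define
$$\hat\delta=\hat\beta^o-\beta^*,\quad r=z-\mathbb X\hat\delta,\quad D_i=\cosh r_i,\quad w_i=\frac{D_i}{\lambda+D_i},\quad\Lambda=L(\hat\beta^o).$$

*Proof of Theorem 3.2.* We show that

$$\|\hat\delta\|=(1+o_P(1))\rho,\qquad\sum_iw_i=(1+o_P(1))k,\qquad\Lambda=(1+o_P(1))H/a.\tag{A3}$$

By rotational invariance, $v=\hat\delta/\|\hat\delta\|$ is uniform on the unit sphere of $\mathbb R^A$ and independent of the errors. So (A3) implies the theorem, with $Z$ equal to $v$ times an independent $\chi_k$ variable.

Since $\gamma<1$, we have $\phi(s)>s^2$ on $[0,1)$, and $\phi(s)<s^2$ on some interval $(1,s_1]$. Fix a small $\eta>0$. Let $\mathcal S$ be the convex set of $\delta\in\mathbb R^A$ with $L(\beta^*+\delta)\le\Psi+\eta H\rho^2$. We apply Lemma A.3 conditionally on the errors.

For $s\in(1,s_1)$ and $t=s\rho$, take $\theta=th/\|h\|$ and $f=tg+\psi(z-tg)$. By Lemma A.2 this pair is admissible w.h.p., and
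$$\sum_i\cosh(z_i-f_i)=\Psi+H\rho^2\{R(s)+(s^2-\phi(s))/2+o_P(1)\}.$$
Choosing $s$ close to one, Lemma A.3(ii) shows that w.h.p. $\mathcal S$ meets the open ball of radius $s_1\rho$.

Next take any admissible pair with $t=\|\theta\|=s\rho\le s_1\rho$, and put $y=f-tg$. Strong convexity in the definition of $M$ gives
$$\sum_i\cosh(z_i-f_i)-\Psi\ge H\rho^2R(s)+\frac\lambda2\big(t^2\|h\|^2-\|y\|^2\big)+\frac\lambda2\|y-\psi(z-tg)\|^2-o_P(H\rho^2).$$
The first three terms on the right are non-negative.

Suppose the left side is at most $\eta H\rho^2$. Then $\|y\|/(\rho\sqrt k)$ is within $C\sqrt\eta$ of both $s$ and $\sqrt{\phi(s)}$. This forces $s$ to be arbitrarily close to one when $\eta$ is small. The map $x\mapsto\{\cosh x/(\lambda+\cosh x)\}^{1/2}$ is 1-Lipschitz, and its value at $x-\psi(x)$ is $\sqrt{\psi'(x)}$. By Lemma A.2,
$$\frac1k\sum_i\frac{\cosh(z_i-f_i)}{\lambda+\cosh(z_i-f_i)}$$
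is then also arbitrarily close to one. Finally, $\sum_i\cosh(z_i-f_i)>\Psi-\eta H\rho^2$.

By Lemma A.3(i), w.h.p. every point of $\mathcal S$ in the closed ball has these three properties, with $f=\mathbb X\delta$. In particular, $\mathcal S$ avoids the boundary sphere. Being convex, it lies inside the ball. It contains $\hat\delta$, and (A3) follows. ∎

The dimension entered this proof only through $\|h\|^2=(1+o_P(1))k$. The theorem therefore also holds, with the same $N$, for the fit on $A\cup\{j'\}$ with a fixed $j'\notin A$.

### A.3 The loss near the oracle estimator

Let $u=\sinh r$, $\bar u=u/\|u\|$, $\Pi=I-\bar u\bar u^\top$, $D=\operatorname{diag}(D_i)$, $x_0=\mathbb Xv$ and $\xi=\mathbb X^\top\bar u$. Then $\xi_A=0$. The other $\xi_j$ are i.i.d. $N(0,1)$ and independent of $(z,\mathbb X_A)$. Write

$$L(\hat\beta^o+\theta)-\Lambda=-\|u\|\,\xi^\top\theta+B(\mathbb X\theta),\tag{A4}$$

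where $B(f)=\sum_i\{\cosh(r_i-f_i)-D_i+u_if_i\}$ is convex. With $\omega(x)=|x|-1+e^{-|x|}$, Taylor's formula gives

$$\Omega(f):=\sum_iD_i\omega(f_i)\le B(f)\le\tfrac12e^{\|f\|_\infty}f^\top Df.\tag{A5}$$

Put $\nu=\sqrt{\log n/k}$, so that $\nu\log(np)\to0$ by (C3). W.h.p.,

$$\|\xi\|_\infty\le\sqrt{2\log p},\quad\max_{j\in[p]}v_j^2\le\frac{3\log p}k,\quad\max_iD_i\le C\nu H,\quad x_0^\top Dx_0\le C\nu kH.\tag{A6}$$

The first two are Gaussian tail bounds. For the others, w.h.p. the diagonal entries of $\mathbb X_A\mathbb X_A^\top$ lie in $[k/2,2k]$ and the other entries have modulus at most $C\nu k$. The equation $\mathbb X_A\mathbb X_A^\top u=0$ then gives $|u_i|\le C\nu\Lambda$. Also
$$x_0^\top Dx_0\le\|D^{1/2}\mathbb X_A\|_{\rm op}^2\le2k\max_iD_i+C\nu k\Lambda.$$

The main difficulty is that $D$ depends on the design. We handle this by a Kac–Rice calculation, a method applied to empirical risks by Maillard et al. (2020) and Asgari et al. (2025). Let $\mathcal F$ be generated by $(z,\hat\delta,r,\xi)$. Given $\mathcal F$, let $Q$ be the law of

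$$x_0v^\top+\bar u\xi^\top+\Pi G(I-vv^\top),\tag{A7}$$

where $G$ is a standard Gaussian matrix.

**Lemma A.4.** *For every measurable set $\mathcal E$ of matrices, possibly depending on $\mathcal F$, we have $P(\mathbb X\in\mathcal E\mid\mathcal F)\le k\,Q(\mathcal E)^{1/2}$.*

*Proof.* The columns outside $A$ have the conditional law given by (A7), so consider $Y=\mathbb X_A$. Fix $z\ne0$ and put $S(Y,\delta)=Y^\top\sinh(z-Y\delta)$. Almost surely $Y$ has full rank, $S(Y,\cdot)$ has the single zero $\hat\delta\ne0$, and $u\ne0$. Also $\partial_\delta S=-Y^\top DY$.

For fixed $\delta=tv$, write $Y=xv^\top+Y'V^\top$ with $(v,V)$ orthogonal. In this basis $S=(x^\top u,Y'^\top u)$, where $u=\sinh(z-tx)$ depends only on $x$. The map $Y\mapsto S$ is a submersion at its zeros, because $u\ne0$ and $x^\top\nabla_x(x^\top u)=-t\,x^\top Dx\ne0$ there.

Applying the coarea formula to both projections of $\{S=0\}$ gives, for $\varphi\ge0$,
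$$\int\varphi(Y,\hat\delta(Y))\,dY=\int d\delta\int\varphi(Y,\delta)\det(Y^\top DY)\,\delta_0(S)\,dY.$$
Here $\delta_0(S)\,dY$ is surface measure on $\{Y:S=0\}$ divided by the normal Jacobian. It factors into $\delta_0(x^\top u)\|u\|^{1-k}dx$ and Lebesgue measure for $Y'\in(u^\perp)^{k-1}$. The Gaussian density also factors in $x$ and $Y'$. So the conditional law has density proportional to $\det(Y^\top DY)$ with respect to $Q$.

By the Schur complement formula, under $Q$ this determinant is a constant times $\det(G'^\top\Sigma G')$, with $\Sigma\succeq0$ and $G'$ standard Gaussian of size $n\times(k-1)$. Diagonalize $\Sigma$ and apply the Cauchy–Binet formula. The determinant becomes a non-negative combination of variables, each distributed as a product of independent $\chi_1^2,\dots,\chi_{k-1}^2$ variables. For each of them, the ratio of the second moment to the squared mean is
$$\prod_{j<k}\frac{j+2}j\le k^2.$$
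By Minkowski's inequality, the density has $L^2(Q)$ norm at most $k$. The Cauchy–Schwarz inequality completes the proof. ∎

Thus an event holds w.h.p. if its complement has $Q$-probability $o(k^{-2})$ whenever (A3) and (A6) hold.

Let $\Theta_l$ be the set of unit vectors with at most $l$ non-zero entries outside $A$, and let $d_l=k+l\log p$.

**Lemma A.5.** *Let $\varphi_i$ be $L_i$-Lipschitz functions depending only on the errors. With conditional probability at least $1-e^{-d_l}$,*
$$\sup_{\theta\in\Theta_l}\Big|\sum_i\{\varphi_i(X_i^\top\theta)-E_g\varphi_i(g_i)\}\Big|\le C\Big(d_l\sum_iL_i^2\Big)^{1/2}.$$

*Proof.* Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) bound the mean by $C(\sum_iL_i^2)^{1/2}E\sup_{\Theta_l}h^\top\theta$. The last expectation is at most $C\sqrt{d_l}$. The supremum is $(\sum_iL_i^2)^{1/2}$-Lipschitz in $\mathbb X$, so Gaussian concentration applies. ∎

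In case (c), let $I_l$ index the $\lceil C_1d_l\rceil$ largest $W_i$, with $C_1$ large. W.h.p., for all $l\le\max(q,k/\log p)$ and $\theta\in\Theta_l$,

$$\begin{gathered}\#\{i\in I_l:X_i^\top\theta\le-\tfrac14\}\ge\tfrac14|I_l|,\qquad\#\{i\in I_l:|X_i^\top\theta|\ge3\}\le\tfrac18|I_l|,\\ \min_{i\in I_l}W_i\ge c\lambda(k/d_l)^{2/\alpha}.\end{gathered}\tag{A8}$$

The counts follow from Lemma A.5 with piecewise linear $\varphi_i$, since $P(g_1\le-1/2)>1/4$ and $P(|g_1|\ge2)<1/8$. For the last bound, w.h.p. the $j$th smallest of $n$ uniform variables is at most $2j/n$ for all $j\ge k$. Potter's bounds for the quantile function then apply.

**Lemma A.6.** *For each $\eta\in(0,1)$ there are $s_0,\kappa,c>0$ such that w.h.p.*
$$B(\mathbb X\theta)\ge\tfrac12H\max\{(1-\eta)\|\theta_S\|^2,\ c\|\theta\|^2\}$$
*for all $S\subset[p]$ and all $\theta$ supported in $A\cup S$ with $\|\theta\|\le s_0$. Here $|S|\le2q$ in cases (a), (b), and $|S|\le\kappa k/\log p$ in case (c). For $\|\theta\|>s_0$, convexity then gives $B(\mathbb X\theta)\ge cHs_0\|\theta\|/2$.*

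*Proof.* It suffices to treat small $\eta$ and to obtain $1-C\eta$ in place of $1-\eta$. Choose $K\ge1$ with $E[g_1^2;|g_1|\le K]\ge1-\eta$, and put $s_0=\eta/K$.

*Cases (a) and (b).* Let $\bar\theta=\theta/\|\theta\|$. Since $D_i\ge\bar W_i(1-|X_i^\top\hat\delta|)$,
$$\Omega(\mathbb X\theta)\ge\tfrac12e^{-\eta}\|\theta\|^2\Big\{\sum_i\bar W_i\min(|X_i^\top\bar\theta|,K)^2-K^2\|\hat\delta\|\sum_i\bar W_i|X_i^\top v|\Big\}.$$
By Lemma A.2, $d_{2q}\sum_i\bar W_i^2=o_P(H^2)$. Also $\|\hat\delta\|=o_P(1)$. Lemma A.5 shows that the braces are at least $(1-\eta-o_P(1))H$, uniformly in $\theta$.

*Case (c).* Apply (A8) to $\bar\theta$ and $v$, with $l=\lfloor k/\log p\rfloor$. At least $|I_l|/8$ rows have both $|X_i^\top\bar\theta|\ge1/4$ and $D_i\ge c\lambda$. Hence, with $c$ independent of $\eta$,

$$\Omega(\mathbb X\theta)\ge cH\|\theta\|^2\qquad(\|\theta\|\le1).\tag{A9}$$

It remains to prove

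$$\Omega(\mathbb X\theta)\ge\tfrac12H(\|\theta_S\|^2-C\eta\|\theta\|^2),\tag{A10}$$

because (A9) absorbs the last term. As $\omega(x)/x^2$ decreases in $|x|$, we may assume $\|\theta\|=s_0$.

Take $\kappa$ to be a small multiple of $\eta^2$. With probability at least $1-e^{-ck}$, we have $\|h_A\|\le(1+\eta)\sqrt k$ and $\|h_S\|\le\eta\sqrt k$ for all allowed $S$. The same holds for $G^\top\bar u$. Under $Q$, with $\vartheta=(I-vv^\top)\theta$, we therefore have
$$\mathbb X\theta=G\vartheta+a_1x_0+a_2\bar u,\qquad|a_1|\le s_0,\quad|a_2|\le3s_0\sqrt k.$$
By Lemmas A.3(i) and A.4, it suffices to prove (A10) with $\mathbb X\theta$ replaced by $\tilde f=f+a_1x_0+a_2\bar u$. This must hold for all such $a_1,a_2$ and all admissible $(\vartheta,f)$, outside an event of probability $o(k^{-2})$. With $t=\|\vartheta\|$, admissibility gives
$$\|f-tg\|\le\sqrt k\,(\|\vartheta_{S^c}\|+2\eta s_0).$$

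Let $\bar g_i=g_i\mathbb I\{|g_i|\le K\}$. We have $\sum_iw_i^2\le2k$, and $\sum_iw_i^2x_{0i}^2\le C\nu k^2$ by (A6). By Hoeffding's inequality, outside an event of probability $Ce^{-c/\nu}=o(k^{-2})$,
$$U:=\sum_iw_i\bar g_i^2\ge(1-2\eta)k,\qquad|(w\circ\bar g)^\top x_0|\le\eta k,\qquad|(w\circ\bar g)^\top\bar u|\le\eta\sqrt k.$$

Set $y=\lambda t\,w\circ\bar g$, so that $|y_i|\le\eta D_i$. For $|x|\le\eta$, the convex conjugate of $\omega$ satisfies
$$\omega^*(x)=|x|+(1-|x|)\log(1-|x|)\le\frac{x^2}{2(1-\eta)}.$$
Consequently,
$$\Omega(\tilde f)\ge t\,y^\top g-\frac{\|y\|^2}{2\lambda}-\frac\lambda2\|f-tg\|^2-\sum_i\frac{y_i^2}{2(1-\eta)D_i}-4\eta Hs_0^2.$$
Both $t\,y^\top g$ and $\sum_iy_i^2(\lambda^{-1}+D_i^{-1})$ equal $\lambda t^2U$. The right side is therefore at least $\frac12H(\|\vartheta_S\|^2-C\eta s_0^2)$. Finally, $\|\vartheta_S-\theta_S\|\le s_0\|v_S\|\le\eta s_0$ by (A6). This proves (A10). ∎

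**Lemma A.7.** *Let $j\in A^*$, $j'\notin A$ and $b_1,b_2$ be $\mathcal F$-measurable, with $0<s^2:=b_1^2+b_2^2\le C\log p/k$. For each $\eta>0$, w.h.p. there is $\theta$ supported in $A\cup\{j'\}$ such that*
$$\theta_j=b_1,\qquad\theta_{j'}=b_2,\qquad B(\mathbb X\theta)\le(1+2\eta)Hs^2/2.$$

*Proof.* Let $\mathcal A$ be the affine space of vectors that have this support and these two coordinates and are orthogonal to $v$. It has dimension $k-2$. Its shortest vector $\theta^0$ satisfies
$$\|\theta^0\|^2=b_1^2/(1-v_j^2)+b_2^2=(1+o(1))s^2.$$
Under $Q$, $\mathbb X\theta=\Pi G\theta+b_2\xi_{j'}\bar u$ for $\theta\in\mathcal A$.

Put $\chi=k^{-1}\sum_iw_i(1-w_i)$. Since $\sum_iw_i/(1-w_i)=\Lambda/\lambda$, the Cauchy–Schwarz inequality and (A3) give $a-o(1)\le\chi\le1+o(1)$. Let $t^2=(1+\eta)s^2/\chi$, and consider the compact convex set
$$\mathcal C=\{(\theta,f):\theta\in\mathcal A,\ \|\theta\|\le t,\ \|f\|_\infty\le1,\ B(\Pi f+b_2\xi_{j'}\bar u)\le(1+2\eta)Hs^2/2\}.$$
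By Lemmas A.3(ii) and A.4, it suffices to find an admissible pair in $\mathcal C$ with probability $1-o(k^{-2})$. The estimates below hold with that probability, by Gaussian tail bounds and Bernstein's inequality.

Take $f=t(1-w)\circ g$, and let $\theta$ maximize $h^\top\theta$ over $\mathcal A\cap\{\|\theta\|=t\}$. Then
$$h^\top\theta\ge\sqrt k\{(t^2-s^2)^{1/2}-o(s)\},\qquad\|f-tg\|^2=k\{t^2-(1+\eta)s^2+o(s^2)\},$$
so the pair is admissible.

Next, $\Pi f+b_2\xi_{j'}\bar u=f+a_3\bar u$, where $|a_3|$ and $\|f\|_\infty$ are at most $Cs\sqrt{\log(np)}=o(1)$. By (A6), $a_3^2\,\bar u^\top D\bar u=o(Hs^2)$. Finally,
$$f^\top Df=\lambda t^2\sum_iw_i(1-w_i)g_i^2=(1+\eta+o(1))Hs^2.$$
By (A5), the pair lies in $\mathcal C$. ∎

**Lemma A.8.** $\|u\|=(1+o_P(1))H/\sqrt N$.

*Proof.* Fix $j'\notin A$ and define the convex function
$$F_n(x)=\frac NH\min\{B(\mathbb X\theta):\operatorname{supp}\theta\subset A\cup\{j'\},\ \theta_{j'}=x/\sqrt N\}.$$
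Lemma A.6 with $S=\{j'\}$ and Lemma A.7 with $b_1=0$ give $F_n(x)\to x^2/2$ in probability for each $x$. By convexity, the subgradients converge locally uniformly to $x$.

Let $x_n/\sqrt N$ be the coefficient of $j'$ in the fit on $A\cup\{j'\}$. By the observation at the end of Section A.2, $x_n$ converges in law to $N(0,1)$. Put $V_n=\|u\|\sqrt N/H$. By (A4), $V_n\xi_{j'}\in\partial F_n(x_n)$, so $V_n\xi_{j'}$ also converges in law to $N(0,1)$. Since $\xi_{j'}$ is standard normal and independent of $V_n$,
$$Ee^{-t^2V_n^2/2}\to e^{-t^2/2}\quad\text{for all }t.$$
Hence $V_n\to1$ in probability. ∎

### A.4 Proof of Theorem 3.3

Put $\ell=\sqrt{2\log p/N}$. By Lemma A.8 and $p\ge2q$,

$$\|u\|\,\|\xi\|_\infty=(1+o_P(1))H\ell.\tag{A11}$$

*Step 1: the smallest oracle coefficient.* Fix $x>0$. With all extrema taken over $j\in A^*$, we claim that

$$\begin{aligned}\min|\beta_j^*|\ge(1+\eta)b_n(x)&\ \Longrightarrow\ \min|\hat\beta_j^o|\ge(1+\eta-o_P(1))x\ell,\\ \max|\beta_j^*|\le(1-\eta)b_n(x)&\ \Longrightarrow\ \min|\hat\beta_j^o|\le(1-\eta+o_P(1))x\ell.\end{aligned}\tag{A12}$$

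The first line follows from Theorem 3.2 and $\max|Z_j|\le\sqrt{2\log q}+O_P(1)$. For the second, put
$$t_j=-\operatorname{sign}(\beta_j^*)\min\{\sqrt N|\beta_j^*|,\ (1-\eta)\sqrt{2\log q}\}.$$
Given the errors, the events $|Z_j-t_j|\le(\log p)^{1/4}$ are independent. Each has probability at least $cq^{-(1-\eta)^2}$, and probability tending to one if $q$ is bounded. So one of them occurs w.h.p., and that index gives the bound.

*Step 2: proof of (ii).* Under either hypothesis, w.h.p. some $j\in A^*$ has $|\hat\beta_j^o|\le(1-\eta/2)\ell$, by (A12) or Theorem 3.2. Let $j'$ maximize $|\xi_{j'}|$. Apply Lemma A.7 with $b_1=-\hat\beta_j^o$, $b_2=\ell\operatorname{sign}(\xi_{j'})$ and a small tolerance $\eta'$. The vector $\hat\beta^o+\theta$ is feasible in (3), and w.h.p.
$$L(\hat\beta^o+\theta)-\Lambda\le H\ell^2\Big[-1+o_P(1)+\tfrac12(1+2\eta')\{1+(1-\eta/2)^2\}\Big]<0.$$
So $\hat\beta$ is not supported in $A$, which proves (ii).

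For (i), let $\beta$ be feasible. Let $J_0$ be the active predictors it omits and $J_1$ the inactive ones it selects, so that $|J_1|\le l:=|J_0|$. If $l=0$, then $\beta$ is supported in $A$. We must show that w.h.p. $L(\beta)>\Lambda$ whenever $l\ge1$. Put $\theta=\beta-\hat\beta^o$, $\delta=\beta-\beta^*$ and $S=J_0\cup J_1$.

*Step 3: competitors near the oracle.* By (A11) and (A12), w.h.p.
$$\|u\|\,|\xi^\top\theta|\le(1+o_P(1))H\ell\sqrt l\,\|\theta_{J_1}\|\le\frac{H\|\theta_{J_0}\|\|\theta_{J_1}\|}{1+\eta/2}\le\frac{H\|\theta_S\|^2}{2+\eta}.$$
Apply Lemma A.6 with a small enough tolerance. By (A4), $L(\beta)>\Lambda$ whenever $\|\theta\|\le s_0$, provided in case (c) that $2l\log p\le\kappa k$.

*Step 4: distant competitors in cases (a) and (b).* Put $s=s_0/2$ and
$$\varphi_i(x)=\bar W_i\min\{\cosh(z_i-sx)/W_i,\ K\}.$$
This function is $sK\bar W_i$-Lipschitz. For a large constant $K$,
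$$E_g\varphi_i(g_i)\ge\bar W_i\{e^{s^2/2}-E(e^{s|g_1|}-K)_+\}\ge\bar W_ie^{s^2/4}.$$
By Lemma A.5, w.h.p. the loss exceeds $\Lambda$ on all of $\beta^*+s\Theta_q$. Since $\|\hat\delta\|=o_P(1)$, convexity along the segment from $\hat\beta^o$ to $\beta$ shows that $L(\beta)\le\Lambda$ forces $\|\delta\|<s$. Then $\|\theta\|\le s_0$, and Step 3 applies. This proves (i) in these two cases.

*Step 5: the remaining competitors in case (c).* Put $x=2l\log p/k$. If $x\le\kappa$ and $\|\theta\|>s_0$, then
$$B(\mathbb X\theta)\ge cHs_0\|\theta\|/2,\qquad\|u\||\xi^\top\theta|\le2H\rho\sqrt\kappa\,\|\theta\|.$$
After decreasing $\kappa$, this gives $L(\beta)>\Lambda$.

Suppose now that $x>\kappa$. With $t=\|\delta\|$ and $b=\|\delta_{J_0^c}\|$, the signal condition gives

$$t^2-b^2=\|\beta^*_{J_0}\|^2\ge(1+2\eta)\rho^2x.\tag{A13}$$

For $t\ge1$ it follows that $d_l\le Ckt^2$. Then (A8) yields $L(\beta)\ge cHt^{-4/\alpha}\cosh(t/4)$, which exceeds $\Lambda$ once $t$ is larger than a constant $t_1$.

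For $t\le t_1$, (A13) shows that $x$ is bounded, so $l=O(k/\log p)=o(k)$. Uniformly in $J_0$ and $J_1$, we then have
$$\|h_{J_0}\|^2=o_P(k),\qquad\|h_{A\cup J_1}\|^2\le k(1+x+o_P(1)).$$
Every admissible pair $(\delta,f)$ therefore satisfies $\|f-tg\|^2\le k\{b^2(1+x)+o_P(1)\}$. Take $y=1/(1+x)\ge e^{-x}$ in (A2). Using $\rho^2=2\gamma/\alpha^2$ and (A13),

$$\begin{aligned}\sum_i\cosh(z_i-f_i)&\ge\sum_iM_{y\lambda}(z_i-tg_i)-\frac{y\lambda}2\|f-tg\|^2\\&\ge\frac H{\alpha^2}\Big[\exp\{\gamma(t^2/\rho^2-1-x)\}-\gamma b^2/\rho^2-o_P(1)\Big]\\&\ge\frac H{\alpha^2}\{\alpha+2\gamma\eta\kappa-o_P(1)\}.\end{aligned}$$

By Lemma A.3(i), w.h.p. all these competitors have loss above $H(\alpha+\gamma\eta\kappa)/\alpha^2$. This exceeds $\Lambda$ by (A3). ∎

### A.5 Proof of Theorem 3.4

Under $Q$, the $j$th column of $\mathbb X$ is
$$v_jx_0+(\xi_j-\bar u^\top G'_j)\bar u+G'_j,\qquad G'_j\sim N(0,(1-v_j^2)I_n).$$
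The following holds outside an event of probability $(np)^{-3}$. By (A6), the first two terms have squared $D$-norm at most $C\nu H\log(np)=o(H)$. By Bernstein's inequality, $G_j'^\top DG'_j=(1+o(1))\Lambda$. A union bound and Lemma A.4 give $\partial_j^2L(\hat\beta^o)=(1+o_P(1))\Lambda$, uniformly in $j$.

At $\hat\beta^o$, the smallest score (4) inside $A^*$ is therefore $(1+o_P(1))\sqrt\Lambda\min_{A^*}|\hat\beta_j^o|$. By (A3) and (A11), the largest score outside $A^*$ is $(1+o_P(1))\sqrt\Lambda\,\tau a\ell$. Part (i) follows from (A12) with $x=\tau a$.

For (ii), repeat Step 2 with $b_1=0$. W.h.p., adding the predictor $j'$ lowers $L$ by at least $H\ell^2/3$. It thus lowers $\log L$ by at least $a\log p/(2N)$, which exceeds the added penalty $C_n\log p/n$. ∎
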